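# VARIABLE BANDWIDTH ESTIMATION OF THE MODE WHEN ONLY THE ASYMMETRY IS SMOOTH: FIVE IS THE CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We estimate the mode $\theta$ of a density on $\mathbb R^d$ without assuming that the density or its contours are differentiable. The density is bounded, decreases near $\theta$ in a cone of directions around each ray, and falls off like $|x-\theta|^\gamma$ up to constants, where $d+2\gamma>2$. Smoothness is required only of its asymmetry: on each line through $\theta$, the midpoint of the level chord of half-length $w$ is a polynomial in $w$ up to $O(w^\beta)$, $\beta>1$. The polynomial may change from line to line. For $d\le5$, a variable bandwidth estimator that does not use $\gamma$ attains the minimax rate $n^{-\beta/(2\beta+2\gamma+d-2)}$. For $\gamma=2$ this is the known rate for densities with $\beta+1$ derivatives. For $d\ge6$ and large $\beta$, no estimator attains this rate. If the midpoints are exactly polynomial and the fall-off condition is dropped on a small ball, the minimax rate is $n^{-\min\{1/2,\,4/(d+3)\}}$ in every dimension. On all these classes the Parzen estimator, with any fixed compactly supported $C^2$ kernel and deterministic bandwidths tending to zero, cannot beat $n^{-1/(d+2\gamma)}$.*

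***Keywords***: *Mode, variable bandwidth, asymmetry, minimax rate, star-shaped density, Parzen estimator.*

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$ that is largest at the point $\theta$. Parzen (1962) estimated $\theta$ by maximizing

$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).\tag{1}$$

Salha (2009) gave each observation its own bandwidth $\lambda_ih$, where $\lambda_i$ is a negative power of a pilot estimate of $f(X_i)$, as in Abramson (1982). His simulations favoured the resulting estimator over Parzen's. This raises the question of when a variable bandwidth can locate the mode better than every fixed kernel, and by how much.

Earlier work gives three benchmarks.

- If $f$ has $\beta+1$ derivatives and a nonsingular Hessian at $\theta$, the minimax rate is $n^{-\beta/(2\beta+d+2)}$ (Tsybakov, 1990; see Klemelä, 2005, for adaptation). Fixed kernels of high order already attain it.
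- If one knows only that $f(\theta)-f(x)\asymp|x-\theta|^\gamma$, the minimax rate is $n^{-1/(d+2\gamma)}$ (Arias-Castro, Qiao and Zheng, 2022).
- Under exact symmetry, the rate $n^{-1/2}$ or better is available on the line (Stone, 1975; Chacón and Fernández Serrano, 2024; Compton and Valiant, 2025; Wang and Gao, 2026).

For univariate peaks that are not smooth, Ehm (1996) studied cusps, and Ziegler (2003) studied kinks that are symmetric to second order.

We show that, up to dimension five, the first benchmark needs only smooth asymmetry along each line through the mode. As in Critchley and Jones (2008), asymmetry is measured by comparing the two points of a line at which $f$ takes the same value. A bandwidth that is a function of $f(X_i)$ is equal at these two points. We instead choose the bandwidths so that the two sides of the peak look alike.

In several dimensions the asymmetry is an unknown function of the direction. It costs nothing in rate for $d\le5$ (Theorems 1 and 2). For $d\ge6$ and large $\beta$ it costs a power of $n$ (Theorem 3). Fixed kernels gain nothing from the assumption (Theorem 4). The results cover the densities $\varphi(\|x-\theta\|_Q)$ with homothetic contours, whose log-concave case was studied by Xu and Samworth (2021). For these, under our fall-off condition, $\theta$ is estimated at the rate $n^{-1/2}$ for $d\le5$, with both the decreasing function $\varphi$ and the Lipschitz star body $Q$ unknown.

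Several tools are borrowed. Varying a bandwidth by transforming the data follows Wand, Marron and Ruppert (1991). The Taylor correction of an integral functional, and the use of random signs in the lower bound, follow Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). The exponent $4/(d+3)$ is the one their theory gives for a Lipschitz function of $d-1$ variables. The coarse-to-fine search follows Robertson and Cryer (1974) and Arias-Castro, Qiao and Zheng (2022).

Section 2 defines the estimator and Section 3 lists the conditions. Section 4 proves the upper and lower bounds. Section 5 makes the comparison with the Parzen estimator, and Section 6 concludes.

## 2. A variable bandwidth estimator of the mode

Fix an integer $k\ge1$, a number $L\ge2$ and $\beta\in(1,\infty]$. Let $S$ be the unit sphere and $\sigma$ its surface measure, which is counting measure if $d=1$. The constants $\kappa,h_0,\delta_0,s_0,B$ below depend only on $d,k,L,\beta$ and are fixed in Section 4.1.

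**One line.** Put

$$\Lambda=24L(2L^2)^L,\qquad \ell_j=\tfrac14(4\Lambda)^{-j}\quad(0\le j\le k),\qquad c_0=\frac{\ell_k}{8L\Lambda}.$$

Let $K_j$ be a $C^\infty$ probability density, supported in $[\ell_j/(2\Lambda),\ell_j]$ and positive on $[\ell_j/\Lambda,\ell_j/2]$. These supports are disjoint. Let $\mathcal P$ be the open convex set of polynomials $p$ of degree at most $k$ with $|p(0)|<c_0$ and $\max_{[0,1]}|p'|<1-1/(2L)$. For $p\in\mathcal P$ and $w$ in any of the supports,

$$c_0\le w/(4L)\le w\pm p(w)\le3w\le3/4.\tag{2}$$

For a function $F$ on $I=\{t:c_0\le|t|\le3/4\}$, define $G=(G_0,\dots,G_k)$ by

$$G_j(p,F)=\int K_j(w)\{F(p(w)+w)-F(p(w)-w)\}\,dw=\int\omega_j(p,t)F(t)\,dt.\tag{3}$$

Here $\omega_j(p,t)=\pm K_j(w)/(1\pm p'(w))$ at $t=p(w)\pm w$, and $\omega_j=0$ elsewhere. Applied to data, (3) is the difference of two kernel estimates, in which an observation at $p(w_i)\pm w_i$ has the bandwidth factor $\lambda_i=1\pm p'(w_i)$. We choose $p$ so that the two estimates agree for every $j$, and take $p(0)$ as the position of the mode on the line.

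Formally, let $V$ be the space of functions $\omega\in H^1(\mathbb R)$ that vanish off $I$ and have integral zero, with norm $\|\omega'\|_2$. Let $H$ be its dual, a Hilbert space with norm $\|\cdot\|$. A finite measure on $I$ defines an element of $H$ whose norm is at most its total variation. Constant functions define zero. The map $p\mapsto\omega_j(p,\cdot)\in V$ has bounded derivatives of every order, so (3) defines $G(p,\mu)$ for all $\mu\in H$.

Suppose that $G(\cdot,\mu)$ has exactly one zero $p\in\mathcal P$, with invertible Jacobian there. Then put $\Phi(\mu)=p(0)$, and let $\Phi^{(j)}(\mu)$ be the derivatives given by the implicit function theorem. Otherwise set all these quantities to zero.

**Averaging over lines.** Radial projection of the dyadic subdivisions of the faces of a cube gives nested partitions of $S$. For $0<\eta\le1$, let $\mathcal A(\eta)$ be the coarsest one whose cells have diameter at most $\eta$. Its cells have measure at least $c\eta^{d-1}$.

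Take four disjoint subsamples of size $n'=\lfloor n/4\rfloor$, numbered $0,\dots,3$. Fix a candidate $a\in\mathbb R^d$, a bandwidth $h$ and an accuracy $\varepsilon\le1$. Write an observation as $X=a+\rho e$ with $e\in S$. For a cell $A$, put

$$Y_A(X)=\frac{1\{\rho/h\in I\}}{\sigma(A)h\rho^{d-1}}\Big(1\{e\in A\}\,\Delta_{\rho/h}+1\{-e\in A\}\,\Delta_{-\rho/h}\Big),$$

where $\Delta_t$ is the unit mass at $t$. Let $Z_A^i$ be the average of $Y_A$ over subsample $i$.

Set $\eta_0=\eta_1=\varepsilon^{1/4}$, $\eta_2=\varepsilon^{1/2}$ and $\eta_3=\varepsilon^{3/8}$. For $A\in\mathcal A(\kappa\eta_j)$, the pilot estimate is $\mu_A=Z^0_{A'}$, where $A'\in\mathcal A(\kappa\eta_0)$ contains $A$. For $U\in\mathcal A(\kappa)$ define

$$\hat\Psi_U=\sum_{j=0}^3\frac1{j!}\sum_{A\in\mathcal A(\kappa\eta_j),\,A\subset U}\frac{\sigma(A)}{\sigma(U)}\,\Phi^{(j)}(\mu_A)[Z_A^1-\mu_A,\dots,Z_A^j-\mu_A],\tag{4}$$

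and put $\hat D(a;h,\varepsilon)=h\max_U|\hat\Psi_U|$.

**The search.** Let $\theta_0$ be the centre of a most populated cube in a grid of cubes of diameter $s_0$. For $j\ge1$ put

$$\delta_j=2^{-j}\delta_0,\qquad h_j=\min\{h_0,\delta_j^{1/\beta}\},\qquad\varepsilon_j=\delta_j/h_j.$$

Let $\theta_j$ minimize $\hat D(a;h_j,\varepsilon_j)$ over the points $a\in\delta_j\mathbb Z^d$ with $|a-\theta_{j-1}|\le(2B+\sqrt d)\delta_j$. Ties are broken lexicographically. The steps are summable, and the estimator is

$$\hat\theta=\lim_{j\to\infty}\theta_j.$$

## 3. Conditions

Let $\gamma\in[1/L,L]$ and $r\in[0,1]$. We write $\mathcal F(\beta,\gamma,r)$ for the class of densities $f$, each with a point $\theta$, that satisfy the following conditions.

**Condition 1.**

(i) $f\le L$.

(ii) $f(\theta+x+v)\le f(\theta+x)$ whenever $|x|,|x+v|\le1$ and $v\cdot x\ge(1-1/L)|v||x|$.

**Condition 2.**

(i) $L^{-1}|x|^\gamma\le f(\theta)-f(\theta+x)\le L|x|^\gamma$ for $r\le|x|\le1$.

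(ii) $f(\theta)-f(\theta+x)\ge L^{-1}$ for $|x|>1$.

**Condition 3.** For each $u\in S$ there is a polynomial $m_u$ of degree at most $k$ such that

(i) $m_u(0)=0$ and $\max_{[0,1]}|m_u'|\le1-1/L$;

(ii) for $0<w\le1/(4L)$ and both choices of sign,

$$f\big(\theta+(m_u(w)\pm w)u\big)\ge f\big(\theta+(m_u(w)\mp(w+Lw^\beta))u\big).$$

We use the convention $w^\infty=0$. If $f$ is continuous and strictly decreasing along rays, Condition 3 says that the level chord of half-length $w$ has midpoint $m_u(w)+O(w^\beta)$.

The main case is $r=0$, where $\theta$ is the unique mode. If $r>0$, then $f$ is still largest at $\theta$, but its top may be arbitrarily flat. The classes increase with $L$, $k$ and $r$, and decrease with $\beta$.

Suppose $f$ is continuous on the unit ball about $\theta$ and $C^1$ there away from $\theta$. Then Condition 1(ii) holds for large $L$ if

$$-u\cdot\nabla f(\theta+\rho u)\ge c\,|\nabla f(\theta+\rho u)|.\tag{5}$$

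Indeed, along the segment from $x$ to $x+v$, the angle between $v$ and the position vector does not increase. The derivative in the direction $v/|v|$ is therefore at most $(\sqrt{2/L}-c)|\nabla f|$.

After a change of the unit of length, Condition 3 holds for large $L$ in the following cases.

*Symmetric densities.* Take $m_u=0$ and $\beta=\infty$.

*Homothetic contours.* Let $f=\varphi(\|x-\theta\|_Q)$, where $\varphi$ is nonincreasing and $Q$ has a positive Lipschitz radial function $R$. Take $\beta=\infty$ and $m_u(w)=w\{R(u)-R(-u)\}/\{R(u)+R(-u)\}$. Condition 1(ii) holds as well.

*Peaks that are smooth along rays.* Let $f$ be continuous and strictly decreasing along rays, with $f(\theta)-f(\theta+\rho u)=\rho^\gamma l(\rho,u)$ and $l\ge c$. Suppose that $l(\cdot,u)$ is a polynomial with bounded coefficients up to $O(\rho^{\beta-1})$, uniformly in $u$. Inverting $y=\rho\,l^{1/\gamma}$ on opposite rays expresses both ends of a chord as polynomials in $y$, up to $O(y^\beta)$. Eliminating $y$ gives Condition 3 for $k\ge\lceil\beta\rceil-1$. This includes every $C^{\beta+1}$ peak with a nonsingular Hessian, and such a peak also satisfies (5).

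Conditions 1(ii) and 3 are preserved by any increasing transformation of $f$, however irregular.

## 4. Main Results

Throughout, put

$$\tau=d+2\gamma,\qquad q=\max\Big\{2,\frac{d+3}4\Big\},\qquad\nu=\frac{\beta}{\tau+q(\beta-1)},\qquad\nu_0=\frac{\beta}{\tau+2(\beta-1)}.$$

For $\beta=\infty$ these exponents are $\nu=1/q$ and $\nu_0=1/2$. Note that $\nu=\nu_0$ exactly when $d\le5$. The first subsection proves that $\hat\theta$ has rate $n^{-\nu}$, and the second gives the lower bounds.

### 4.1 Rate of consistency

In this subsection $f\in\mathcal F(\beta,\gamma,r)$, all constants depend only on $d,k,L,\beta$, and $r/c_0\le h\le h_0$. Put

$$F_{a,u}(t)=h^{-\gamma}\{f(a+htu)-f(\theta)\}.$$

We need three lemmas.

**Lemma 1.** *There is $c_1>0$ such that, if $|a-\theta|,|a'-\theta|\le c_1h$ and $u,u'\in S$, then $\|F_{a,u}\|\le C$ and*

$$\|F_{a,u}-F_{a',u'}\|\le C\big(|a-a'|/h+|u-u'|\big).$$

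**Proof.** Take $c_1\le1/8$. Monotonicity along rays and Condition 2(i) give $-L\le F_{a,u}(t)\le0$ for $|t|\le7/8$. This proves the first claim, and allows us to assume that $\zeta=|a-a'|/h+|u-u'|$ is small.

Let $M$ be a large constant and $t\in[c_0,3/4]$. Consider the three points

$$a+h(t-M\zeta)u,\qquad a'+htu',\qquad a+h(t+M\zeta)u.$$

Each of the two steps between them is within $h\zeta$ of $hM\zeta u$, and so makes a small angle with $u$. If $c_1$ is small, the same is true of their position vectors from $\theta$. Condition 1(ii) gives

$$F_{a,u}(t+M\zeta)\le F_{a',u'}(t)\le F_{a,u}(t-M\zeta).$$

The same bounds hold for $F_{a,u}(t)$. The integral of the difference of the two bounds over $[c_0,3/4]$ telescopes, and is at most $2LM\zeta$. Negative $t$ are treated in the same way. ∎

**Lemma 2.** *If $h_0$ and $c_1$ are small enough, there is $c_2>0$ such that the following hold for every $u\in S$.*

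*(i) On the ball $\|\mu-F_{\theta,u}\|<c_2$, the functional $\Phi$ is smooth, and its derivatives up to order four are bounded by $C$.*

*(ii) If $y=(\theta-a)/h$ satisfies $|y|\le c_1$, then $\|F_{a,u}-F_{\theta,u}\|\le c_2/2$ and*

$$|\Phi(F_{a,u})-y\cdot u|\le C_1\big(|y-(y\cdot u)u|+h^{\beta-1}\big).$$

**Proof.** Write $F=F_{\theta,u}$. This function is nondecreasing to the left of zero and nonincreasing to the right. Condition 2(i) and the choice of $\Lambda$ give

$$F(3\ell_j/\Lambda)-F(\ell_j/(8L))\ge c,\qquad0\le j\le k.\tag{6}$$

We first show that

$$|G(p,F)-G(\tilde p,F)|\ge c|p-\tilde p|,\qquad p,\tilde p\in\mathcal P.\tag{7}$$

By bounded approximation that preserves monotonicity and (6), we may assume that $F$ is smooth. With $p_s=\tilde p+s(p-\tilde p)$, differentiation gives

$$G_j(\tilde p,F)-G_j(p,F)=\int(p-\tilde p)(w)\,\pi_j(w)\,dw,$$

where

$$\pi_j(w)=K_j(w)\int_0^1\big\{|F'(p_s(w)+w)|+|F'(p_s(w)-w)|\big\}\,ds\ge0.$$

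By (2), the map $w\mapsto p_s(w)+w$ sends $[\ell_j/\Lambda,\ell_j/2]$ onto an interval containing $[3\ell_j/\Lambda,\ell_j/(8L)]$. Its derivative is at most $2$. Hence (6) gives $\int\pi_j\ge c$. By the mean value theorem, some $w_j\in[\ell_j/(2\Lambda),\ell_j]$ satisfies

$$|(p-\tilde p)(w_j)|\le C|G_j(p,F)-G_j(\tilde p,F)|.$$

The $k+1$ points $w_j$ are uniformly separated, so Lagrange interpolation proves (7).

Since $\|\omega_j(p,\cdot)-\omega_j(\tilde p,\cdot)\|_V\le C|p-\tilde p|$, inequality (7) remains true, with half the constant, for every $\mu$ in a small ball about $F$. On that ball $G(\cdot,\mu)$ is injective and its Jacobian has a uniformly bounded inverse.

Next put $p_*(w)=m_u(hw)/h$ and $z=Lh^{\beta-1}$. Take $h_0\le1/L$ so small that $z\le1/8$. With $t_\pm=p_*(w)\pm w$, Condition 3 gives

$$|F(t_+)-F(t_-)|\le\{F(t_+)-F(t_++z)\}+\{F(t_-)-F(t_--z)\}.$$

Both terms are nonnegative. Changing variables and telescoping, we get

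$$|G(p_*,F)|\le Ch^{\beta-1}.\tag{8}$$

A closed ball of fixed radius about $p_*$ lies in $\mathcal P$. If $h_0$ and $c_2$ are small, then (7) for $\mu$ and (8) show that $|G(\cdot,\mu)|$ is larger on the boundary of this ball than at $p_*$. It therefore has an interior minimum, which is a zero because the Jacobian is invertible. The zero is unique in $\mathcal P$, and implicit differentiation proves (i).

The first claim of (ii) follows from Lemma 1. For the second, let $a'=\theta-h(y\cdot u)u$. Then $G(p_*+y\cdot u,F_{a',u})=G(p_*,F)$. By (8) and Lemma 1,

$$|G(p_*+y\cdot u,F_{a,u})|\le C\big(h^{\beta-1}+|y-(y\cdot u)u|\big).$$

By (7) for $\mu=F_{a,u}$, the zero of $G(\cdot,F_{a,u})$ lies within a constant multiple of this bound from $p_*+y\cdot u$. Evaluation at $w=0$ finishes the proof. ∎

We now fix $\kappa=\min\{1/2,1/(4C_1)\}$.

**Lemma 3.** *There are constants $\varepsilon_*$ and $C_2\ge1$ with the following property. If $h^{\beta-1}\le\varepsilon\le\varepsilon_*$ and $|a-\theta|\le c_1h$, then with probability at least $1-C/(nh^\tau\varepsilon^q)$,*

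$$\tfrac12|a-\theta|-C_2\varepsilon h\le\hat D(a;h,\varepsilon)\le C_2(|a-\theta|+\varepsilon h).\tag{9}$$

**Proof.** Let $\Psi_U$ be the average of $\Phi(F_{a,u})$ over $u\in U$. Lemma 2(ii) gives $|\Psi_U|\le C(|y|+\varepsilon)$ for every $U$. For the cell containing $y/|y|$, it gives $\Psi_U\ge|y|/2-C\varepsilon$, by the choice of $\kappa$.

Put $N=nh^\tau$ and $\vartheta=N\varepsilon^q$. We may assume $\vartheta\ge1$. The number of cells $U$ is bounded, so it suffices to prove for each of them that

$$P(|\hat\Psi_U-\Psi_U|>C\varepsilon)\le C/\vartheta.\tag{10}$$

Because $\Phi$ is homogeneous of degree zero, (4) is unchanged when all the $Y_A$ are divided by $h^\gamma$. We make this normalization. In polar coordinates, $EY_A$ is then the average $F_A$ of $F_{a,u}$ over $u\in A$, as an element of $H$. Since $f\le L$,

$$\|Y_A\|\le\frac{C}{\sigma(A)h^{d+\gamma}},\qquad E\|Y_A\|^2\le\frac{C}{\sigma(A)h^{\tau}}.\tag{11}$$

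*The pilot.* We use Bernstein's inequality in a Hilbert space (Pinelis, 1994). If $n'$ independent centred vectors have norms at most $M$ and second moments at most $v$, their mean has norm above $x$ with probability at most $2\exp\{-n'x^2/(2v+2Mx)\}$.

Let $\mathcal E$ be the event that $\|Z_A^0-F_A\|\le\varepsilon^{1/4}$ for all $A\in\mathcal A(\kappa\eta_0)$. By (11) and $q\ge1+(d-1)/4$,

$$P(\mathcal E^c)\le C\varepsilon^{-(d-1)/4}\exp(-c\vartheta\varepsilon^{-1/2})\le C/\vartheta.$$

From now on we condition on subsample $0$ and assume $\mathcal E$.

*The bias.* By Lemma 1, $e_u=F_{a,u}-\mu_A$ has norm at most $C\varepsilon^{1/4}$ for $u\in A$. If $\varepsilon_*$ is small, Lemma 2(i) applies on the segment from $\mu_A$ to $F_{a,u}$. Hence

$$\Phi(F_{a,u})=\sum_{j=0}^3\frac1{j!}\Phi^{(j)}(\mu_A)[e_u,\dots,e_u]+O(\varepsilon).$$

By independence of the subsamples, the mean of the $j$-th term of (4) is obtained by replacing $e_u$ with its average $e_A$ over $A\in\mathcal A(\kappa\eta_j)$. The difference $e_u-e_A$ has average zero on $A$ and norm at most $C\eta_j$. The replacement therefore causes no error for $j\le1$. The error is $O(\eta_2^2)$ for $j=2$ and $O(\varepsilon^{1/4}\eta_3^2)$ for $j=3$. Both are $O(\varepsilon)$.

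*The variance.* Let $T_j$ be the $j$-th term of (4), $j\ge1$. Given all subsamples except the $i$-th, $T_j$ is a constant plus an average of independent terms. Each observation affects at most two cells, so by (11) the conditional variance is at most

$$\frac CN\sum_A\sigma(A)\prod_{1\le l\le j,\ l\ne i}\|Z_A^l-\mu_A\|^2.$$

The Efron–Stein inequality bounds $\operatorname{Var}T_j$ by the sum over $i$ of the expectations of these conditional variances. Also $E\|Z_A^l-\mu_A\|^2\le C(1+\eta_j^{1-d}/N)$. It follows that

$$\operatorname{Var}\hat\Psi_U\le C\Big(\frac1N+\frac{\varepsilon^{-(d-1)/2}}{N^2}+\frac{\varepsilon^{-3(d-1)/4}}{N^3}\Big)\le\frac{C\varepsilon^2}{\vartheta}.$$

The last step uses $N\ge\vartheta\varepsilon^{-2}$ and $N\ge\vartheta\varepsilon^{-1-(d-1)/4}$. Chebyshev's inequality proves (10). ∎

**Theorem 1.** *There are constants $C$ and $r_1>0$, depending only on $d,k,L,\beta$, with the following property. Suppose that $r=0$, or that $\beta=\infty$ and $r\le r_1$. Then for all $\gamma\in[1/L,L]$, $n\ge4$ and $0<\delta\le1$,*

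$$\sup_{f\in\mathcal F(\beta,\gamma,r)}P_f(|\hat\theta-\theta|>\delta)\le\frac{C}{n\delta^{1/\nu}}.$$

*In particular, $\hat\theta-\theta=O_P(n^{-\nu})$ uniformly over the class.*

**Proof.** Put $B=2C_2(\sqrt d+2)$. Since $\varepsilon_j=\max\{\delta_j/h_0,\delta_j^{1-1/\beta}\}$, we can choose $\delta_0\le1$ so that $\varepsilon_j\le\varepsilon_*$ and $(4B+\sqrt d)\varepsilon_j\le c_1$ for all $j$. Put $s_0=\delta_0/(\Lambda+1)$ and $r_1=\min\{s_0,c_0h_0\}$. Then $r/c_0\le h_j$ and $h_j^{\beta-1}\le\varepsilon_j$, so Lemma 3 applies at every stage.

On the cube containing $\theta$ we have $f\ge f(\theta)-Ls_0^\gamma$. On any cube whose centre is farther than $\delta_0$ from $\theta$, we have $f\le f(\theta)-2Ls_0^\gamma$. The variances of the empirical frequencies of all the cubes sum to at most $1/n$. Hence $P(|\theta_0-\theta|>\delta_0)\le C/n$.

Let $\mathcal E_j$ be the event that (9) holds, with $h_j$ and $\varepsilon_j$, at all points of $\delta_j\mathbb Z^d$ within $(4B+\sqrt d)\delta_j$ of $\theta$. These points are nonrandom and bounded in number. Since $h_j\ge h_0\delta_j^{1/\beta}$ and $\varepsilon_j\ge\delta_j^{1-1/\beta}$,

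$$P(\mathcal E_j^c)\le C/(n\delta_j^{1/\nu}).$$

Suppose that $|\theta_{j-1}-\theta|\le B\delta_{j-1}$ and that $\mathcal E_j$ occurs. Then (9) holds at every candidate of stage $j$, and the lattice point nearest to $\theta$ is a candidate. Therefore

$$\tfrac12|\theta_j-\theta|-C_2\delta_j\le C_2(\sqrt d+1)\delta_j,$$

that is, $|\theta_j-\theta|\le B\delta_j$. Whatever happens at later stages, $|\hat\theta-\theta_j|\le(2B+\sqrt d)\delta_j$. By induction,

$$P\big(|\hat\theta-\theta|>(3B+\sqrt d)\delta_j\big)\le\frac Cn\sum_{i=0}^j\delta_i^{-1/\nu}\le\frac C{n\delta_j^{1/\nu}}.$$

Take the smallest $j\ge0$ with $(3B+\sqrt d)\delta_j\le\delta$. ∎

### 4.2 Optimality and the critical dimension

From now on $\tau>2$, which is automatic for $d\ge2$, and $L$ exceeds a constant $L_0(d,\gamma)$. We call $\alpha_n$ a *lower rate* for a class if, for some $c>0$ and all large $n$, every estimator $\tilde\theta$ satisfies

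$$\sup_fP_f(|\tilde\theta-\theta|\ge c\alpha_n)\ge1/4.$$

By Le Cam's method (Tsybakov, 2009, Chapter 2), it suffices to find two mixtures of laws of the sample within total variation distance $1/2$. All densities in one mixture must share one mode, and the two modes must be $2c\alpha_n$ apart.

Let $e_1$ be the first coordinate vector. Put

$$\varphi_r(\rho)=c_*\big(4^\gamma-\rho^\gamma e^{-r/\rho}\big)1\{\rho\le3\},$$

where $c_*$ makes $\varphi_r(|x|)$ a density. This density belongs to $\mathcal F(\infty,\gamma,r)$. It is bounded above and below on its support, uniformly in $r$.

We also use the following bound. If $y(x)\ge0$ and $|y(x)-|x||\le\delta\le R$, then

$$\int_{|x|\le R}(y(x)^\gamma-|x|^\gamma)^2dx\le C\delta^2\int_{|x|\le R}(|x|+\delta)^{2\gamma-2}dx\le C\delta^2R^{\tau-2}.\tag{12}$$

**Theorem 2.** *In every dimension, $n^{-\nu_0}$ is a lower rate for $\mathcal F(\beta,\gamma,0)$.*

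**Proof.** Let $h=n^{-1/(\tau+2\beta-2)}$ and $\delta=ch^\beta$, with $c$ small. If $\beta=\infty$, let $h=1$ and $\delta=cn^{-1/2}$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

The map $\Pi(y)=y+\delta\chi(|y|/h)e_1$ is a diffeomorphism. It sends each sphere about the origin to a sphere of the same radius. Hence $f_1(x)=\varphi_0(|\Pi^{-1}x|)$ is a density, with mode $\delta e_1$.

We have $D\Pi=\mathrm{Id}+O(c)$ and $\Pi(y)-\delta e_1=y+O(c|y|)$, which give (5) and Condition 2. The numbers $|\Pi^{-1}x|$ and $|x-\delta e_1|$ are equal when the second is at most $h$, and they always differ by at most $\delta$. Thus Condition 3 holds with $m_u=0$.

By (12), the chi-squared divergence between $f_1$ and $\varphi_0(|x|)$ is at most $C\delta^2h^{\tau-2}=Cc^2/n$. For small $c$, the two laws of the sample are within total variation distance $1/2$. ∎

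The next theorem rests on a different construction. Densities whose asymmetry oscillates rapidly with the direction can average, very nearly, to a symmetric density with a different mode.

**Theorem 3.** *Let $d\ge6$.*

*(i) For every $\beta\in(1,\infty]$, the sequence $n^{-\nu_1}$ is a lower rate for $\mathcal F(\beta,\gamma,0)$, where*

$$\nu_1=\frac1{d+3}\Big(4+\frac{d-5}{\tau}\Big)<\frac12.$$

*(ii) For every fixed $r\in(0,1]$, the sequence $n^{-4/(d+3)}$ is a lower rate for $\mathcal F(\infty,\gamma,r)$.*

**Proof.** It suffices to treat $\beta=\infty$. Let $\eta=c\,n^{-2/(d+3)}$ with $c$ small, and put

$$s=\Big(\frac{c}{n\eta^4}\Big)^{1/\tau},\quad\delta=\eta^2s\quad\text{if }r=0;\qquad\quad s=\eta^{1/2},\quad\delta=\eta^2r\quad\text{if }r>0.$$

In both cases $s\to0$, and $\delta$ has the order claimed. The first hypothesis is $f_*(x)=\varphi_r(|x-\delta e_1|)$. We construct a mixture of densities with mode $0$ that is close to it. Constants $C$ depend only on $d$ and $\gamma$.

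*Step 1: bounds in logarithmic coordinates.* Write $x=\rho u$ with $\rho=e^z$, and let $\partial=\partial/\partial z$. Put

$$\psi(z)=\varphi_r(e^z),\qquad b=-\partial\psi=c_*\rho^\gamma e^{-r/\rho}(\gamma+r/\rho),\qquad\lambda=1+r/\rho.$$

Let $T(z,u)=f_*(e^zu)$, with even and odd parts $T_{\rm e}$ and $T_{\rm o}$ in $u$. Let $\partial^{-1}$ denote integration from $\log s$. On $s\le\rho\le2$ we have $\eta\lambda\le2\eta^{1/2}$ and $\delta/\rho\le\eta^2\lambda$, and

$$|\partial^j\psi|\le C_jb\lambda^{j-1}\quad(j\ge1),\qquad|\partial^j(T-\psi)|+|\nabla_u\partial^j(T-\psi)|\le C_j\eta^2b\lambda^{j+1}\quad(j\ge-1).\tag{13}$$

The first bound follows by differentiation. For the second, write $T=\psi(z+\zeta)$ with $\zeta=\log|u-\delta e^{-z}e_1|$. The function $\zeta$ and all its derivatives are $O(\delta/\rho)$. A shift of $z$ by $O(1/\lambda)$ changes $b$ and $\lambda$ by bounded factors. This proves the second bound for $j\ge0$.

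For $j=-1$ we use $\int_{-\infty}^zb\lambda\le Cb(z)$. This is clear for $r=0$. For $r>0$ it is the elementary inequality

$$\int_y^\infty t^{-\gamma-1}(1+t)^2e^{-t}dt\le Cy^{-\gamma}(1+y)e^{-y},\qquad y=r/\rho.$$

*Step 2: a random asymmetry.* Choose at most $C\eta^{1-d}$ smooth odd functions $v_i$ on $S$ with $\sum v_i^2=1$ and $|\nabla v_i|\le C/\eta$. Each is supported in two antipodal caps of radius $C\eta$, and the supports have bounded overlap. To obtain them, take odd pairs of bumps around a maximal $\eta$-separated set of lines, and divide by the square root of the sum of their squares.

With independent random signs $\xi_i$, let $\Xi(u)=\sum\xi_iv_i(u)$. For each $u$ this variable is bounded and symmetric, with variance one. Define coefficients by the expansions at $y=0$

$$\frac1{Ee^{y\Xi(u)}}=\sum_ja_j(u)y^{2j},\qquad\frac y{E\{\Xi(u)e^{y\Xi(u)}\}}=\sum_j\tilde a_j(u)y^{2j}.$$

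Then $a_0=\tilde a_0=1$. The other coefficients are polynomials in the moments of $\Xi(u)$. They are therefore even in $u$ and bounded, with gradients $O(1/\eta)$. Put

$$g_0=\sum_{j<d}a_j\eta^{2j}\partial^{2j}T_{\rm e},\qquad g_1=\eta^{-2}\sum_{j<d}\tilde a_j\eta^{2j}\partial^{2j-1}T_{\rm o}.$$

By (13), for each fixed $i\ge0$,

$$|\partial^i(g_0-\psi)|\le C\eta^2b\lambda^{i+1},\qquad|\partial^ig_1|\le Cb\lambda^i,\qquad|\nabla_ug_0|+|\nabla_u(\eta\Xi g_1)|\le Cb.\tag{14}$$

Let $\chi$ be as in the proof of Theorem 2. On the unit ball define $f_\xi(0)=\varphi_r(0)$ and

$$f_\xi(e^zu)=W(z+\eta\Xi(u),u),\qquad W=\psi+\{1-\chi(e^z/s)\}(g_0-\psi+\eta\Xi g_1).$$

Outside the unit ball let $f_\xi=f_*$, except that a constant is added on $1<|x|\le2$ to make the integral one. This constant tends to zero uniformly in $\xi$.

*Step 3: $f_\xi$ belongs to $\mathcal F(\infty,\gamma,r)$ with mode $0$.* By (14), $\partial W=-b(1+o(1))$ and $|\nabla_uW|\le Cb$, uniformly in $z,u,\xi$. Since $|\nabla(\eta\Xi)|\le C$, this gives (5). Integration in $z$ gives Condition 2(i), and Conditions 1(i) and 2(ii) are clear.

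The function $g_0$ is even in $u$, while $g_1$ and $\Xi$ are odd. So $W$ is even in $u$, and within the unit ball

$$f_\xi(\rho e^{-\eta\Xi(u)}u)=f_\xi(-\rho e^{\eta\Xi(u)}u).$$

This is Condition 3 with $m_u(w)=-w\tanh(\eta\Xi(u))$.

*Step 4: $\bar f=E_\xi f_\xi$ is close to $f_*$.* For $4s\le\rho\le1$,

$$\bar f(e^zu)=E\,g_0(z+\eta\Xi,u)+E\{\eta\Xi\,g_1(z+\eta\Xi,u)\}.$$

Expand both terms by Taylor's formula in $\eta\Xi$. The leading terms are $T_{\rm e}$ and $T_{\rm o}$. By the choice of $a_j$ and $\tilde a_j$, the terms $\eta^{2j}\partial^{2j}T_{\rm e}$ and $\eta^{2j}\partial^{2j}T_{\rm o}$ cancel for $1\le j<d$. By (13) and (14), the rest is $O((\eta\lambda)^{2d})=O(\eta^d)$. Thus this region contributes $O(\eta^{2d})=o(1/n)$ to $\|\bar f-f_*\|_2^2$.

Now consider $\rho\le4s$. If $r>0$, both $\bar f$ and $f_*$ are within $Ce^{-r/(5s)}$ of $\varphi_r(0)$, which is negligible. If $r=0$, then (14) and $E\Xi=0$ give $|\bar f-\varphi_0(|x|)|\le C\eta^2s^\gamma$. By (12), the contribution is then at most $C(\eta^4s^\tau+\delta^2s^{\tau-2})\le Cc/n$.

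By the Cauchy–Schwarz inequality, the mean correction on $1<|x|\le2$ contributes at most a constant multiple of these terms. Hence $n\|\bar f-f_*\|_2^2\le Cc+o(1)$. The two densities are bounded below where they differ. So, for small $c$ and large $n$, their $n$-fold products are within total variation distance $1/4$.

*Step 5: the mixture is close to $\bar f^{\otimes n}$.* Let $\xi'$ be an independent copy of $\xi$, and put

$$J(\xi,\xi')=\int_{|x|\le2}\frac{(f_\xi-\bar f)(f_{\xi'}-\bar f)}{\bar f}.$$

The chi-squared divergence of $E_\xi f_\xi^{\otimes n}$ from $\bar f^{\otimes n}$ equals $E(1+J)^n-1$, which is at most $Ee^{nJ}-1$. Given $\xi'$, the variable $J$ has mean zero.

We have $|f_{\xi'}-\bar f|\le C\eta$. Changing one $\xi_i$ changes $f_\xi$ by at most $C\eta$ on a double cone of volume $C\eta^{d-1}$, and by at most $C\eta^d$ on the outer shell. It therefore changes $J$ by at most $C\eta^{d+1}$.

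A centred function $J$ of independent variables with bounded differences $c_i$ satisfies $Ee^{tJ}\le\exp(t^2\sum c_i^2/8)$ (Boucheron, Lugosi and Massart, 2013, Section 6.1). Hence

$$Ee^{nJ}\le\exp(Cn^2\eta^{d+3})=\exp(Cc^{d+3}).$$

For small $c$ the corresponding total variation distance is at most $1/4$. Together with Step 4, this proves the theorem. ∎

Theorems 1–3 combine as follows.

**Corollary.** *Let $d+2\gamma>2$ and $L\ge L_0(d,\gamma)$.*

*(i) The minimax rate in probability over $\mathcal F(\beta,\gamma,0)$ is $n^{-\nu_0}$ for every $\beta\in(1,\infty)$ if and only if $d\le5$.*

*(ii) For fixed $r\in(0,r_1]$, the minimax rate in probability over $\mathcal F(\infty,\gamma,r)$ is $n^{-\min\{1/2,\,4/(d+3)\}}$ in every dimension.*

The "only if" in (i) holds because $\nu_0\to1/2>\nu_1$ as $\beta\to\infty$.

## 5. Comparison with the Parzen Estimator

We compare the two estimators through their worst-case rates. The kernel in (1) may have any order and may take negative values.

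**Theorem 4.** *Let $d+2\gamma>2$ and $L\ge L_0(d,\gamma)$. Let $K\in C^2(\mathbb R^d)$ have compact support and integral one, and let $h=h_n\to0$ be deterministic. Then there is $c>0$ such that, for all large $n$,*

$$\sup_{f\in\mathcal F(\infty,\gamma,0)}P_f\big(f_n\text{ has a global maximizer farther than }cn^{-1/\tau}\text{ from }\theta\big)\ge\tfrac14.$$

**Proof.** Put $\rho_n=n^{-1/\tau}$, and let $M\ge1$ be a large constant.

*Case 1: $h>M\rho_n$.* Let $g:(0,\infty)\to[0,1]$ be continuous with compact support, and let $|v|\le1/2$. Put

$$\Omega(y)=\int_0^y\gamma t^{\gamma-1}(1+g(t))\,dt,\qquad\|x\|_v=\frac{|x|}{1+v\cdot x/|x|},\qquad\Gamma(y)=\int\nabla K(y-x)\,\Omega(\|x\|_v)\,dx.$$

We claim that $\Gamma(0)\ne0$ for some $g$ and $v$. Otherwise, differentiating at $v=0$ and taking the trace gives $\int x\cdot\nabla K(-x)\,\Omega'(|x|)\,dx=0$ for every $g$. The spherical mean of $K$ then has derivative zero at every radius. It vanishes at large radii, so $\int K=0$, a contradiction.

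Fix such $g$ and $v$. On the unit ball let $f(x)=c'\{4^\gamma-h^\gamma\Omega(\|x\|_v/h)\}$, where $c'=c'(d,\gamma)$ is small. Spread the remaining mass outside the ball with height at most $c'$. This density has homothetic contours near its mode $0$, and it belongs to $\mathcal F(\infty,\gamma,0)$ for large $n$. For $|y|\le1$,

$$E\{h^{1-\gamma}\nabla f_n(hy)\}=-c'\Gamma(y).$$

The functions $\nabla K(y-\cdot/h)$, $|y|\le1$, are Lipschitz in $y$, with envelope and Lipschitz constant at most $C1\{|x|\le Ch\}$. For such a class, the expected supremum of the centred sample means is at most $Cn^{-1/2}$ times the $L_2(f)$ norm of this bound (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Thus

$$E\sup_{|y|\le1}\big|h^{1-\gamma}\nabla f_n(hy)+c'\Gamma(y)\big|\le C(nh^\tau)^{-1/2}\le CM^{-\tau/2}.$$

The function $\Gamma$ is continuous and does not depend on $n$. Hence for large $M$, with probability at least $1/2$, $f_n$ has no critical point in $|x|\le h/M$. This ball contains $|x|\le\rho_n$.

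*Case 2: $h\le M\rho_n$.* Consider $\varphi_0(|x|)$ and its translate by $3c\rho_ne_1$, where $c\le1$. Let $M_0$ and $M_1$ be the maxima of $f_n$ over the closed balls of radius $c\rho_n$ about the two modes. They depend only on the observations in a ball of radius $CM\rho_n$.

By (12), the two laws of one observation, censored outside this ball, have chi-squared divergence at most $Cc^2M^{\tau-2}/n$. For small $c$ it follows that

$$P_0(M_0>M_1)+P_1(M_1>M_0)\le3/2.$$

If all maximizers lie in one of the two balls, the maximum over that ball is strictly the larger. So, under one of the two densities, some maximizer lies outside the correct ball with probability at least $1/4$. ∎

Since $\tau>q$, we have $\nu>1/\tau$. The proposed estimator is therefore better than the Parzen estimator by a power of $n$, in every dimension and for every $\beta>1$. Table 1 gives some values.

**Table 1. Exponents $e$ in the worst-case rate $n^{-e}$, for $\gamma=2$ and $r=0$**

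| $d$ | Parzen, at most | $\hat\theta$, $\beta=2$ | $\hat\theta$, $\beta=\infty$ | Any estimator, $\beta=\infty$, at most |
|---|---|---|---|---|
| 1 | 1/5 | 2/7 | 1/2 | 1/2 |
| 2 | 1/6 | 1/4 | 1/2 | 1/2 |
| 5 | 1/9 | 2/11 | 1/2 | 1/2 |
| 6 | 1/10 | 8/49 | 4/9 | 41/90 |
| 9 | 1/13 | 1/8 | 1/3 | 14/39 |

## 6. Conclusion

Under Conditions 1 and 2, smooth asymmetry along each line through the mode gives the rates of a smooth density, for every degree of smoothness, exactly when $d\le5$. Bandwidths fitted to the asymmetry attain these rates without knowledge of $\gamma$ and without logarithmic loss. The fixed kernel estimators of Theorem 4 do not attain them.

For $d\ge6$ the exact rate is determined here only when $\beta=\infty$ and $r>0$ is small. When $r=0$, the minimax exponent lies between $\nu$ and $\min\{\nu_0,\nu_1\}$, and its value remains open. The estimator also requires $\beta$, $k$ and $L$, and its constants were chosen for the proofs. No claim is made about its performance in small samples.

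## References

[1]. Abramson, I. S. (1982). *On bandwidth variation in kernel estimates: a square root law.* The Annals of Statistics. 10. 1217–1223.

[2]. Arias-Castro, E., Qiao, W. and Zheng, L. (2022). *Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity.* Electronic Journal of Statistics. 16. arXiv:2104.07870.

[3]. Bickel, P. J. and Ritov, Y. (1988). *Estimating integrated squared density derivatives: sharp best order of convergence estimates.* Sankhyā A. 50. 381–393.

[4]. Birgé, L. and Massart, P. (1995). *Estimation of integral functionals of a density.* The Annals of Statistics. 23. 11–29.

[5]. Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[6]. Chacón, J. E. and Fernández Serrano, J. (2024). *Mode-based estimation of the center of symmetry.* arXiv:2406.08241.

[7]. Compton, S. and Valiant, G. (2025). *Attainability of two-point testing rates for finite-sample location estimation.* arXiv:2502.05730.

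[8]. Critchley, F. and Jones, M. C. (2008). *Asymmetry and gradient asymmetry functions: density-based skewness and kurtosis.* Scandinavian Journal of Statistics. 35. 415–437.

[9]. Ehm, W. (1996). *Adaptive kernel estimation of a cusp-shaped mode.* In Applied Mathematics and Parallel Computing. Physica-Verlag.

[10]. Kerkyacharian, G. and Picard, D. (1996). *Estimating nonquadratic functionals of a density using Haar wavelets.* The Annals of Statistics. 24. 485–507.

[11]. Klemelä, J. (2005). *Adaptive estimation of the mode of a multivariate density.* Journal of Nonparametric Statistics. 17. 83–105.

[12]. Parzen, E. (1962). *On estimation of a probability density function and mode.* The Annals of Mathematical Statistics. 33. 1065–1076.

[13]. Pinelis, I. (1994). *Optimum bounds for the distributions of martingales in Banach spaces.* The Annals of Probability. 22. 1679–1706.

[14]. Robertson, T. and Cryer, J. D. (1974). *An iterative procedure for estimating the mode.* Journal of the American Statistical Association. 69. 1012–1016.

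[15]. Salha, R. B. (2009). *Variable bandwidth kernel estimator of the mode.* Electronic Journal of Applied Statistical Analysis. 2. 11–21.

[16]. Stone, C. J. (1975). *Adaptive maximum likelihood estimators of a location parameter.* The Annals of Statistics. 3. 267–284.

[17]. Tsybakov, A. B. (1990). *Recursive estimation of the mode of a multivariate distribution.* Problems of Information Transmission. 26. 31–37.

[18]. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[19]. van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

[20]. Wand, M. P., Marron, J. S. and Ruppert, D. (1991). *Transformations in density estimation.* Journal of the American Statistical Association. 86. 343–353.

[21]. Wang, Q. and Gao, C. (2026). *Instance-optimal adaptive location estimation via multiscale mid-summaries.* arXiv:2609.20749.

[22]. Xu, M. and Samworth, R. J. (2021). *High-dimensional nonparametric density estimation via symmetry and shape constraints.* The Annals of Statistics. 49. 650–672.

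[23]. Ziegler, K. (2003). *On kernel estimation of curves with non-smooth peaks.* Preprint M 03/13, Technische Universität Ilmenau.
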